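# The Complexity of Leader Selection for the Herdability of Signed Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network is herdable if the inputs applied to its leaders can bring all its nodes above any positive threshold. We study the smallest number of leaders that makes a linear time-invariant system herdable, when the state matrix is the adjacency matrix of a signed undirected tree with $n$ nodes. If the tree has depth at most two, an optimal leader set can be found in polynomial time. At depth three, with integer weights, it is NP-hard for every fixed $\varepsilon\in(0,1/2)$ to distinguish trees that $n^{\varepsilon}$ leaders can herd from trees that need $n^{1-\varepsilon}$. The same gap holds at depth four when all weights are $\pm1$. On these classes, unless P = NP, no efficient algorithm has a better approximation exponent than the rule that makes every node a leader. For depth three and weights $\pm1$ we obtain the inapproximability factor $n^{1/7-\varepsilon}$. On the other hand, at any depth and for almost all real weights, the signs alone determine an optimal leader set, which can be found in linear time.

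## I. Introduction

In many social and biological networks, the purpose of a control action is to raise every variable above some level, and the exact final values do not matter. Ruf, Egerstedt and Shamma formalized this goal under the name of *herdability* [17], [19]. Since herdability asks for less than controllability, it can often be achieved by acting on far fewer nodes. The resulting design problem is to find a smallest set of nodes, the *leaders*, from which a given network is herdable.

For positive systems this problem is solvable in linear time, and one leader suffices on a connected undirected graph [18]. For signed networks, sufficient conditions have been derived from walks [20], graph partitions [21] and structural balance [14], and a structural version of herdability is studied in [16].

The closest work is that of De Pasquale and Valcher [5], [6] on undirected trees. They characterize herdability when a single leader is at distance at most two from every follower. They also give an algorithm that searches for a single leader satisfying a sufficient condition. The search for smallest leader sets is proposed in [6, Section 3].

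For controllability, the minimum number of leaders is NP-hard to compute, but it can be approximated within a factor $O(\log n)$ for every state matrix [15]. Reaching one prescribed state is harder. For general matrices, factors of the form $2^{\log^{1-\delta}n}$ are excluded under a quasi-polynomial complexity assumption [11]; see also the survey [4]. We are not aware of earlier inapproximability results for herdability.

This paper shows that the depth reached in [5] is exactly the largest one at which leader selection on trees is tractable, unless P = NP. For adjacency matrices of undirected trees without self-loops, we prove the following.

| Depth | Weights | Minimum number of leaders |
|---|---|---|
| at most 2 | rational | computable in polynomial time (Proposition 5) |
| arbitrary | real, outside a null set | computable from the signs in linear time (Proposition 6) |
| 3 | integer, polynomially bounded | NP-hard within $n^{1-\varepsilon}$ (Theorem 9) |
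| 3 | $\pm1$ | NP-hard within $n^{1/7-\varepsilon}$ (Theorem 9) |
| 4 | $\pm1$ | NP-hard within $n^{1-\varepsilon}$ (Theorem 11) |

Theorems 9 and 11 are the main results. Selecting all nodes is an $n$-approximation, so the exponent $1$ is optimal. Relaxing controllability to herdability thus raises the best approximation ratio from at most logarithmic to almost linear, even when the data are only a shallow tree and the signs of its edges.

The difficulty in the proofs is that the branches of a tree interact only through the root, so the variables of a hard problem cannot be wired to its constraints. We store each variable in eigenvalues shared by several branches, and let each branch test one inequality. With weights $\pm1$, this must be done for $N$ variables by branches of size $N^{o(1)}$. We achieve it through a grid of irreducible polynomials of degree $O(\log N)$. The construction uses two classical devices: the inverse eigenvalue formula for rank-one modifications [9], and the change of spectral variable produced by attaching rooted subgraphs [8].

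The reductions start from a gap problem for monotone circuits and linear inequalities. The factors $2^{\log^{1-\delta}n}$ obtained for such problems in [1], [2], [3], [7] are too small for our purpose, so the required gap is proved in a technical lemma. Its proof uses the code and the polynomial argument of Guruswami, Umans and Vadhan [10], and circuit self-composition in the spirit of [1]. Related uses of dispersers and codes to create gaps appear in [23], [12], [13].

Section II expresses herdability through transfer functions. Section III gives the two algorithms. Sections IV and V treat depth three and depth four, and Section VI draws the conclusions. The technical lemma follows them.

**Notation.** We write $[k,n]=\{k,\dots,n\}$, and $\mathbf e_v$ for a canonical vector. The controllability matrix of a pair $(A,B)$ is $\mathcal R(A,B)$.

Throughout, $A\in\mathbb R^{n\times n}$, $n\ge2$, is symmetric with zero diagonal, and its graph $\mathcal G(A)$ is a tree with a root $o$. The root need not be a leader. The *depth* of a node is its distance from $o$, and the depth of the tree is the largest depth of a node. The *sign* of a node is the sign of the product of the weights on its path from $o$. A *branch* is a connected component of $\mathcal G(A)-o$, and its *top* is its node adjacent to $o$.

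A *functional* is a real linear map $\ell:\mathbb R(s)\to\mathbb R$. We specify functionals only on the finite-dimensional subspaces where they are used. Given values $F_j$ at distinct points $\mu_j$, their divided difference is
$$F[\mu_1,\dots,\mu_w]=\sum_{j=1}^w\frac{F_j}{\prod_{i\ne j}(\mu_j-\mu_i)}.$$

All reductions are deterministic. They use the fact that an irreducible polynomial of given degree over $\mathbb F_q$ can be found deterministically in time polynomial in the degree, the characteristic and $\log q$ [22].

## II. Herdability of pairs $(A,B)$ with $\mathcal G(A)$ a tree with several leaders

For a set $\mathcal L$ of leaders, let $B_{\mathcal L}$ have the columns $\mathbf e_v$, $v\in\mathcal L$. The other nodes are *followers*. The controllable subspace $\mathcal C(\mathcal L)=\operatorname{Im}\mathcal R(A,B_{\mathcal L})$ is the smallest $A$-invariant subspace containing these columns.

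**Definition 1.** The set $\mathcal L$ is *herding* if $\dot{\mathbf x}=A\mathbf x+B_{\mathcal L}\mathbf u$ is herdable. This means that, for every initial state and every positive threshold, some input brings all state entries above the threshold at a common finite time. The least cardinality of a herding set is denoted by $h(A)$.

We use the following known results.

**Proposition 1** ([19, Corollary 1]). *The set $\mathcal L$ is herding if and only if $\mathcal C(\mathcal L)$ contains a strictly positive vector.*

By Gordan's theorem, this holds if and only if no nonzero nonnegative vector is orthogonal to $\mathcal C(\mathcal L)$.

**Proposition 2** ([5, Propositions 7, 13 and 14]).

*i) If $A$ is partitioned into blocks with the leaders first, then $\mathcal C(\mathcal L)=\mathbb R^{\mathcal L}\oplus\operatorname{Im}\mathcal R(A_{22},A_{21})$.*

*ii) Suppose that the depth is at most two. Group the tops into classes according to the sum $\gamma_u$ of the squared weights of the edges from a top $u$ to its children. Then $\{o\}$ is herding if and only if, in each class, the tops have a common sign and their children have a common sign.*

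The *transfer functions* $g_v\in\mathbb R(s)$ are the unique solution of
$$g_o=1,\qquad s\,g_v=\sum_w[A]_{vw}\,g_w\quad(v\ne o).\tag{1}$$
Let $U$ be a union of branches, $A_U$ the corresponding principal submatrix, and $\mathbf b_U$ the restriction of $A\mathbf e_o$ to $U$. Then
$$(g_v)_{v\in U}=(sI-A_U)^{-1}\mathbf b_U=\sum_{k\ge0}A_U^k\mathbf b_U\,s^{-k-1}.\tag{2}$$

**Lemma 3.** *Given $\mathcal L$, let $U$ be the union of the branches without leaders, and set $\mathcal K=\operatorname{Im}\mathcal R(A_U,\mathbf b_U)$.*

*i) $\mathcal K$ consists of the vectors $(\ell(g_v))_{v\in U}$, where $\ell$ ranges over all functionals.*

*ii) If $\mathcal L$ is herding, some functional satisfies $\ell(g_v)>0$ for all $v\in U$.*

*iii) Suppose that $\mathcal L$ contains $o$ and the tops of all branches outside $U$. Then $\mathcal C(\mathcal L)$ is the direct sum of $\mathbb R\mathbf e_o$, of $\mathcal K$, and of the controllable subspaces of those branches, each taken in isolation with its own leaders.*

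*Proof.* By (2), both spaces in i) have the orthogonal complement $\{\mathbf y:\sum_{v\in U}y_vg_v=0\}$.

For ii), observe that $(A\mathbf x)_U=A_U\mathbf x_U+\mathbf b_Ux_o$. Hence $\{\mathbf x:\mathbf x_U\in\mathcal K\}$ is $A$-invariant. It contains $\mathbf e_v$ for every leader $v$, so it contains $\mathcal C(\mathcal L)$. Now apply Proposition 1 and i).

In case iii), $A_{22}$ is block diagonal, with one block for $U$ and one for the followers of each remaining branch. The column of $A_{21}$ belonging to $o$ is supported in $U$. Every other column is supported in the branch of its leader. The claim follows from Proposition 2 i). $\square$

**Remark 4.** We will first build trees with positive weights, and then prescribe a sign $\varsigma_v$ for each node, with $\varsigma_o=1$. This is done by multiplying the weight of each edge $\{v,w\}$ by $\varsigma_v\varsigma_w$, which replaces $g_v$ by $\varsigma_vg_v$. In Sections IV and V, $g_v$ refers to the tree with positive weights. We say that $\ell$ *serves* $v$ if $\varsigma_v\ell(g_v)>0$.

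For positive weights, (2) provides three useful functionals. Here $s_0>\|A\|$ and $v\neq o$.

- The coefficient $\ell_1(g_v)$ of $s^{-1}$ is positive at depth one and zero at larger depths.
- $\ell_+(g_v)=g_v(s_0)+g_v(-s_0)$ is positive at even depths and zero at odd depths.
- $\ell_-(g_v)=g_v(s_0)-g_v(-s_0)$ is positive at odd depths and zero at even depths.

## III. Optimal leader selection for trees of depth two and for nonresonant trees

**Proposition 5.** *If $A$ is rational and $\mathcal G(A)$ has depth at most two, a herding set of minimum cardinality can be found in polynomial time.*

*Proof.* For a top $u$, let $a_u=[A]_{ou}$, and let $\mathbf b_u=\sum_v[A]_{uv}\mathbf e_v$, where $v$ ranges over the follower children of $u$.

If the branch of $u$ contains a leader, then $\mathbf e_u\in\mathcal C(\mathcal L)$, so adding $u$ to $\mathcal L$ does not change $\mathcal C(\mathcal L)$. By Lemma 3 iii) and Proposition 2, a set containing $o$ is therefore herding if and only if:

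a) the follower children of each top have a common sign;

b) in each class, the leaderless branches have tops of a common sign and children of a common sign.

We claim that a nonempty set $\mathcal L$ not containing $o$ is herding if and only if a) and b) hold and, in addition,

c) some top has no negative follower child.

Conditions a) and b) are necessary, because $\mathcal L\cup\{o\}$ must be herding. If a) holds and c) fails, then
$$\mathbf y=\mathbf e_o-\sum_u a_u\mathbf b_u/\|\mathbf b_u\|^2$$
is nonnegative, vanishes on $\mathcal L$, and satisfies $A\mathbf y=0$. It is orthogonal to $\mathcal C(\mathcal L)$, so $\mathcal L$ is not herding.

Conversely, assume a), b) and c). For each branch containing a leader, both $\mathbf e_u$ and $\mathbf w_u=a_u\mathbf e_o+\mathbf b_u$ belong to $\mathcal C(\mathcal L)$. Since $A\mathbf w_u=a_uA\mathbf e_o+\|\mathbf b_u\|^2\mathbf e_u$, so does $A\mathbf e_o$. Consequently,
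$$\mathcal C(\mathcal L\cup\{o\})=\mathcal C(\mathcal L)+\mathbb R\mathbf e_o,\qquad A\,\mathcal C(\mathcal L\cup\{o\})\subseteq\mathcal C(\mathcal L).$$
Thus $\mathcal C(\mathcal L)$ contains a vector that is positive outside $o$. It remains to find in $\mathcal C(\mathcal L)$ a nonnegative vector that is positive at $o$.

Let $u$ be as in c). If its branch contains a leader, take $a_u\mathbf w_u$. Otherwise, let $\mathbf x=\sum a_{u'}\mathbf e_{u'}$, summed over the tops of the leaderless branches in the class of $u$. Since $A_U^2\mathbf e_{u'}=\gamma_{u'}\mathbf e_{u'}$ for every top in $U$, Lagrange interpolation gives $\mathbf x\in\mathcal K\subseteq\mathcal C(\mathcal L\cup\{o\})$. By b), $A\mathbf x$ is the required vector. The claim follows.

To minimize, let $n_u^\pm$ count the children of $u$ of each sign. In each class separately, try the four choices of the two signs in b). A branch that agrees with the choice needs no leader. Any other branch needs exactly $\max\{1,\min\{n_u^+,n_u^-\}\}$ leaders. Adding $o$ gives the best set containing the root.

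For sets without the root, repeat the computation for each possible witness $u$ of c). The branch of $u$ needs no leader if it agrees with the choice and $n_u^-=0$. Otherwise it needs $\max\{1,n_u^-\}$. If this computation returns the empty set, then $\{o\}$ is herding and hence optimal. If not, return the smallest set found. $\square$

We call $A$ *nonresonant* if no eigenvector associated with a nonzero eigenvalue has a zero entry.

**Proposition 6.** *For every signed tree, $A$ is nonresonant for Lebesgue-almost all choices of the absolute values of the weights. From the signs alone one can compute, in $O(n)$ operations, a set that is a minimum herding set for all nonresonant choices.*

*Proof.* If an eigenvector has a zero entry, it vanishes at some node $v$ adjacent to its support. It is then nonzero on at least two components of $\mathcal G(A)-v$, and these components share its eigenvalue. When the weights of one component are multiplied by a positive factor, a common nonzero eigenvalue occurs for only finitely many factors. Fubini's theorem gives the first statement.

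Let $A$ be nonresonant and $\mathcal L\ne\emptyset$. The space $\mathcal C(\mathcal L)^\perp$ is spanned by the eigenvectors that vanish on $\mathcal L$. Hence $\mathcal L$ fails to be herding if and only if some nonzero $\mathbf y\ge0$ vanishes on $\mathcal L$ and satisfies $A\mathbf y=0$.

Working up from the leaves, call $v$ *free* if $v\notin\mathcal L$ and every child $u$ of $v$ has a free child $w(u)$ with $[A]_{uv}[A]_{u,w(u)}<0$. We claim that $\mathbf y$ exists if and only if

$(*)$ the root is free, or some node is joined to two free children by edges of opposite signs.

Given $\mathbf y$, the equations $(A\mathbf y)_u=0$ show by induction that every node in its support is free. A node of least depth in the support is either the root, or the equation at its parent yields the second alternative.

Conversely, for free $v$ define recursively
$$\mathbf y^v=\mathbf e_v+\sum_{u\text{ child of }v}\left|\frac{[A]_{uv}}{[A]_{u,w(u)}}\right|\mathbf y^{w(u)}.$$
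This vector is nonnegative and vanishes on $\mathcal L$. If $v=o$, then $A\mathbf y^v=0$. Otherwise $A\mathbf y^v=[A]_{v'v}\mathbf e_{v'}$, where $v'$ is the parent of $v$. So either alternative in $(*)$ produces $\mathbf y$.

Finally, attach three bits to each node: whether it is free, and whether it has a free child through a positive, respectively negative, edge. These bits are obtained from the node's membership in $\mathcal L$ by processing its children one at a time. Dynamic programming over the eight states finds a smallest set avoiding $(*)$ in $O(n)$ operations. If this set is empty, any single node is optimal. $\square$

## IV. Hardness of leader selection for trees of depth three

By Proposition 6, hard instances must exploit coincidences among eigenvalues. We use such coincidences to represent the following systems of inequalities.

**Definition 2.** A *convexity system* consists of three disjoint sets of variables $I_1,I_2,I_3$ and a list of $N$ constraints
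$$(a,b,c,\sigma)\in I_1\times I_2\times I_3\times\{+1,-1\}.$$
Constraints may be repeated, and every variable occurs in some constraint. A *placement* $t$ assigns real numbers to the variables so that $t_a<t_b<t_c$ whenever $a\in I_1$, $b\in I_2$, $c\in I_3$. An assignment $F$ of real values to the variables *satisfies* a constraint if
$$\sigma\,F[t_a,t_b,t_c]>0,$$
where the divided difference is formed from $F_a,F_b,F_c$. We let $\nu(t)$ be the least number of unsatisfied constraints over all assignments.

Lemma 12, at the end of the paper, shows that for each $\delta\in(0,1/2)$ it is NP-hard to distinguish systems with $\nu(t)\le N^\delta$ for all placements from systems with $\nu(t)\ge N^{1-\delta}$ for all placements.

We now describe the branch that evaluates a divided difference. Let $w\in\{2,3\}$, and consider integers
$$0=\gamma_1<\mu_1<\gamma_2<\dots<\gamma_w<\mu_w.$$
Set
$$p(x)=\prod_j(x-\mu_j),\qquad q(x)=\prod_i(x-\gamma_i),\qquad q_i(x)=\frac{q(x)}{x-\gamma_i},$$
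$$\alpha_i=-\frac{p(\gamma_i)}{q'(\gamma_i)},\qquad\beta_{ij}=\frac{q_i(\mu_j)}{p'(\mu_j)}.$$
Interlacing gives $\alpha_i>0$. We call the data *integral* if all $\alpha_i$ are integers.

For integral data, the *basic branch* has a top with $\alpha_i$ children of *kind* $i$, for each $i\in[1,w]$. Every node of kind $i$ has $\gamma_i$ children, which are leaves. All weights, including that of the edge to the root, equal $1$. After the leaves are eliminated from (1), the transfer function $g_i$ of a node of kind $i$ satisfies
$$z\,g_{\rm top}=1+\sum_i\alpha_ig_i,\qquad\zeta\,g_i=g_{\rm top}+\gamma_i\,g_i/z,\tag{3}$$
with $z=\zeta=s$. Other choices of $z$ and $\zeta$ will occur in Section V.

**Lemma 7.** *If (3) holds for rational functions $z,\zeta$ with nonconstant product, then*
$$g_i=\sum_j\frac{\beta_{ij}}{z\zeta-\mu_j}.\tag{4}$$
*Moreover, for all real $F_1,\dots,F_w$,*
$$\sum_j\beta_{1j}\frac{F_j}{q_1(\mu_j)}=F[\mu_1,\dots,\mu_w],\tag{5}$$
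*and, for $i\ge2$,*
$$\sum_j\frac{\beta_{ij}}{q_1(\mu_j)}=-\frac{\gamma_i}{p(\gamma_i)},\qquad\sum_j\frac{\beta_{ij}}{\mu_j\,q_1(\mu_j)}=-\frac1{p(\gamma_i)}.\tag{6}$$

*Proof.* Put $x=z\zeta$. The second equation in (3) gives $g_i=zg_{\rm top}/(x-\gamma_i)$. Since
$$\frac{p(x)}{q(x)}=1-\sum_i\frac{\alpha_i}{x-\gamma_i},$$
the first equation gives $zg_{\rm top}=q(x)/p(x)$. Hence $g_i=q_i(x)/p(x)$, whose partial fraction expansion is (4).

Identity (5) is the definition of the divided difference. For (6), use $q_i(\mu_j)/q_1(\mu_j)=\mu_j/(\mu_j-\gamma_i)$ together with
$$\sum_j\frac1{p'(\mu_j)}=0,\qquad\sum_j\frac1{p'(\mu_j)(\gamma_i-\mu_j)}=\frac1{p(\gamma_i)}.\qquad\square$$

Adding a constant to all $F_j$ leaves (5) unchanged, whereas the sums in (6) are nonzero. This will let the nodes of kind $1$ test an inequality while the other nodes impose no restriction.

**Proposition 8.** *Given a convexity system with $N$ constraints, one can construct in polynomial time a placement $t$ and two trees of depth three, each satisfying*
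$$\nu(t)\le h(A)\le\nu(t)+1.$$
*The first has weights $\pm1$ and $N\le n=O(N^7)$. The second has integer weights of absolute value $O(N^{3/2})$ and $N\le n\le45N+1$.*

*Proof.* Put $M=N+1$, $L=2M^2$ and $(\gamma_1,\gamma_2,\gamma_3)=(0,LM,2LM)$. Place the $i$-th variable of $I_j$ at $L((j-1)M+i)$. These positions are distinct, since $|I_j|\le N$.

For a constraint $(a,b,c,\sigma)$, take $(\mu_1,\mu_2,\mu_3)=(t_a,t_b,t_c)$. These data interlace. They are integral, because $q'(\gamma_i)$ divides $2L^2M^2=L^3$, which divides $p(\gamma_i)$. Also,
$$\sum_i\alpha_i=\sum_j\mu_j-\sum_i\gamma_i=O(N^3).$$

Attach to the root one basic branch for each constraint. Give its nodes of kinds $1,2,3$ the signs $\sigma,-1,+1$, respectively. Give all nodes of odd depth the sign $+1$. Each branch has $O(N^6)$ nodes. This is the first tree.

For the second tree, write each $\alpha_i$ and each nonzero $\gamma_i$ as a sum of at most four squares of positive integers, by exhaustive search. Replace each family of $\alpha_i$ or $\gamma_i$ identical children by at most four such children, attached with those integers as weights. Keep the same node signs. Substitution in (1) shows that each transfer function is merely multiplied by the product of the weights on the path from the root. Each branch now has at most $1+12+32=45$ nodes. The following argument therefore applies to both trees.

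*Lower bound.* Let $\mathcal L$ be herding. By Lemma 3 ii), some $\ell$ serves all nodes of the leaderless branches. The polynomial $q_1$ is the same in every branch, so we can define
$$F_a=q_1(t_a)\,\ell\!\left(\frac1{s^2-t_a}\right)$$
for every variable $a$. By (4) and (5), $\ell(g_1)=F[t_a,t_b,t_c]$ in the branch of $(a,b,c,\sigma)$. Thus $F$ satisfies the constraint of every leaderless branch, and $\nu(t)\le|\mathcal L|$.

*Upper bound.* Let $F$ be an optimal assignment. The functions $1/(s^2-t_a)$ are linearly independent, so for any constant $\kappa$ we may prescribe
$$\ell\!\left(\frac1{s^2-t_a}\right)=\frac{F_a+\kappa}{q_1(t_a)}.$$
By (4) and (5), $\ell$ serves the nodes of kind $1$ in the branches of satisfied constraints.

We have $p(\gamma_2)>0>p(\gamma_3)$. By (6), $\ell$ therefore serves all nodes of kinds $2$ and $3$ when $\kappa$ is large. Adding a large multiple of $\ell_-$ serves the nodes of odd depth without affecting the others.

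Select the root and the tops of the branches of unsatisfied constraints. Each of these branches, in isolation, is herdable from its top by Proposition 2 ii), since the $\gamma_i$ are distinct. By Lemma 3, the selected set is herding. $\square$

**Theorem 9.** *The following problems are NP-hard for undirected trees of depth three.*

*i) For any fixed $\varepsilon\in(0,1/2)$, and integer weights of absolute value $O(n^{3/2})$: distinguish $h(A)\le n^\varepsilon$ from $h(A)\ge n^{1-\varepsilon}$.*

*ii) For any fixed $\varepsilon\in(0,1/14)$, and weights $\pm1$: distinguish $h(A)\le n^\varepsilon$ from $h(A)\ge n^{1/7-\varepsilon}$.*

*Proof.* Apply Proposition 8 to the systems of Lemma 12, with $\delta=\varepsilon/2$. For large $N$, both trees satisfy $1+N^\delta\le n^\varepsilon$. Moreover, $N^{1-\delta}\ge n^{1-\varepsilon}$ when $n\le45N+1$, and $N^{1-\delta}\ge n^{1/7-\varepsilon}$ when $n=O(N^7)$. $\square$

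## V. Hardness of leader selection for trees of depth four with weights $\pm1$

The loss in Theorem 9 ii) comes from representing each variable by a large integer, which the tree encodes in unary. With one more level, a variable can be represented by a vector of $O(\log N)$ small integers.

**Proposition 10.** *Given a convexity system with $N\ge2$ constraints, one can construct in polynomial time a placement $t$ and a tree of depth four with weights $\pm1$ such that*
$$N\le n=O(N\log^{11}N),\qquad\nu(t)\le h(A)\le1+O(\log^{10}N)\,\nu(t).$$

*Proof.* Put $r=\lceil\log_2(3N)\rceil$ and $d=6r+1$.

*Step 1: a grid of irreducible polynomials.* Choose a prime $\pi\in[d+2,2d+4]$ and a monic irreducible polynomial $E$ of degree $d+2$ over $\mathbb F_\pi$. Define
$$Q(x)=\prod_{l=0}^{d+1}(x-l),\qquad Q_l(x)=\frac{Q(x)}{x-l}.$$
Over both $\mathbb R$ and $\mathbb F_\pi$, the $Q_l$ form a basis of the polynomials of degree at most $d+1$. Hence there are $\rho_l\in[1,\pi]$ with $Q-\sum_l\rho_lQ_l\equiv E\pmod\pi$.

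Let $\Lambda=2(\pi+1)(\pi+3)$, which is invertible modulo $\pi$. For each *direction* $k\in[1,d]$, choose a positive multiple $\lambda_k\le\pi\Lambda$ of $\Lambda$ with $\lambda_k\equiv\rho_k\pmod\pi$. Associate with $k$ the data
$$\mu^{(k)}=\lambda_k\,(1,\ \pi+1,\ 2\pi+1),\qquad\gamma^{(k)}=\lambda_k\,(0,\ 2,\ \pi+3).$$
For $k=1$ use all three entries, so that $w=3$. For $k\ge2$ use only the first two, so that $w=2$.

These data interlace. Before multiplication by $\lambda_k$, every $q'(\gamma_i)$ divides $\Lambda$, and multiplying the data by $\lambda_k$ multiplies each $\alpha_i$ by $\lambda_k$. The data are therefore integral. All the numbers $\mu_j,\gamma_i,\alpha_i$ are $O(d^4)$.

Let $\mathcal M$ be the grid of vectors $m=(m_0,\dots,m_{d+1})$ such that $m_0=\rho_0$, $m_{d+1}=\rho_{d+1}$, and $m_k$ is an entry of $\mu^{(k)}$ for each $k\in[1,d]$. For $m\in\mathcal M$ set
$$P_m=Q-\sum_lm_lQ_l.$$
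Every $P_m$ is congruent to $E$ modulo $\pi$. So the $P_m$ are distinct monic polynomials of degree $d+2$, irreducible over $\mathbb Q$. In particular, they are pairwise coprime and have no integer roots.

*Step 2: writing the constraints on the grid.* A *line* in direction $k$ consists of grid points $m^1,\dots,m^w$ that differ only in coordinate $k$, with $m^j_k=\mu^{(k)}_j$. For $F:\mathcal M\to\mathbb R$, let $\Delta F$ be the divided difference of $F$ along the line. A *requirement* is a line together with a sign $\tau$, and it *holds* if $\tau\Delta F>0$. For $k\ge2$, a requirement is simply a strict comparison between two values.

Identify grid points with pairs $(j,Z)$. Here $j\in[1,3]$ specifies $m_1$, and $Z\subseteq[2,d]$ lists the coordinates that take their larger value. Split $[2,d]$ into three blocks $J_0,J_+,J_-$ of size $2r$.

Give the variables distinct names $Z_a\subset J_0$ of size $r$. Give the $N$ constraints distinct names of size $r$, with $Z_\chi\subset J_\sigma$ if the constraint $\chi$ has sign $\sigma$. This is possible because $\binom{2r}r\ge3N$. The *home* of $a\in I_j$ is the point $(j,Z_a)$, and we place $a$ at $t_a=\mu_j^{(1)}$.

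For each constraint $\chi$, of sign $\sigma$, introduce the following $6r+1$ requirements.

- For each $j\in[1,3]$, let $a$ be the $j$-th variable of $\chi$. Walk from $(j,Z_a)$ to $(j,Z_\chi)$ in $2r$ steps, first inserting the elements of $Z_\chi$ and then deleting those of $Z_a$. Require $\sigma(-1)^{j-1}F$ to decrease strictly at each step.
- On the line $\{(j,Z_\chi):j\in[1,3]\}$, require $\sigma\Delta F>0$.

Requirements belonging to different constraints are kept separate, even when they coincide.

The coefficients of a second divided difference have signs $+,-,+$. Hence, if all the requirements of $\chi$ hold, the values of $F$ at the homes satisfy $\chi$.

Conversely, take an optimal assignment $(F_a)$. Give the point reached after $i$ steps of a walk the value
$$F_a-\sigma(-1)^{j-1}\,i\,\eta,\qquad\eta>0.$$
To see that this is well defined, note that a point $(j,Z)$ on a walk determines
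$$i=|Z\setminus J_0|+r-|Z\cap J_0|.$$
It also determines $a$, through $Z\cap J_0=Z_a$ if $i\le r$, and through $j$ and $Z\setminus J_0=Z_\chi$ if $i>r$. If $i>0$, it determines $\sigma$ as well. Give all other grid points the value zero. For small $\eta$, at most $\nu(t)$ requirements fail.

*Step 3: the tree.* An *$l$-star* is a node, called its center, with $l$ leaf children. For each requirement, with line $m^1,\dots,m^w$ in direction $k$, attach to the root the basic branch with the data of direction $k$, and enlarge it as follows.

- Give $k$ new leaf children to the top and to each node of depth three of the basic branch. The latter nodes become centers of $k$-stars.
- To each node of kind $i\in[1,w]$ attach, by their centers, $m_l$ copies of the $l$-star, for every $l\in[0,d+1]\setminus\{k\}$. These numbers $m_l$ are constant along the line.

The tree has depth four, and each branch has $O(d^{10})$ nodes. Hence $N\le n=O(Nd^{11})$. The nodes of depth three are exactly the star centers. Since $\gamma_1=0$, no $k$-star lies below a node of kind $1$.

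Define
$$z_l=s-\frac ls,\qquad\Phi_m=s-\sum_l\frac{m_l}{z_l}=\frac{s\,P_m(s^2)}{Q(s^2)},$$
$$G_{kl}(m)=\frac1{z_kz_l\Phi_m},\qquad Y_l(m)=\frac s{z_l\Phi_m}=\frac{s\,Q_l(s^2)}{P_m(s^2)}.$$

By (1), the transfer function of the center of an $l$-star equals that of its parent divided by $z_l$. Consequently (3) holds with
$$z=z_k,\qquad\zeta=s-\sum_{l\ne k}\frac{m_l}{z_l},$$
and $z\zeta-\mu_j=z_k\Phi_{m^j}$. By (4), the center of an $l$-star below a node of kind $i$ has transfer function
$$g_{i,l}=\sum_j\beta_{ij}\,G_{kl}(m^j).\tag{7}$$

We will use the identities
$$Y_k-Y_l=(k-l)\,G_{kl},\qquad Y_k-\sum_lm_l\,G_{kl}=\frac1{z_k}.\tag{8}$$
The first follows from $z_l-z_k=(k-l)/s$. The second follows by dividing the definition of $\Phi_m$ by $z_k\Phi_m$.

It remains to choose the signs. Let $q_1^{(k)}$ be the polynomial $q_1$ of direction $k$, and put
$$\omega(m)=\prod_{k=1}^dq_1^{(k)}(m_k)\ne0.$$
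Along the line of a given branch, $1/\omega(m^j)=C/q_1(\mu_j)$ for a constant $C\ne0$. If the requirement has sign $\tau$, assign the following signs to the centers in that branch.

| Kind of the parent | Star | Sign of the center |
|---|---|---|
| $1$ | $l\ne k$ | $\operatorname{sign}(\tau C)$ |
| $i\ge2$ | $l\ne k$ | $-\operatorname{sign}(C\,p(\gamma_i))$ |
| $i\ge2$ | $l=k$ | $\operatorname{sign}(C\,p(\gamma_i))$ |

All other nodes have sign $+1$. The whole construction takes polynomial time.

*Step 4: lower bound.* Let $\mathcal L$ be herding, and let $\ell$ serve all nodes of the leaderless branches. Define
$$F_m=\omega(m)\,\ell\big(G_{0,d+1}(m)\big).$$
For every direction $k$, the first identity in (8) gives
$$(d+1)\,G_{0,d+1}=k\,G_{k0}+(d+1-k)\,G_{k,d+1}.$$
By (5) and (7), in a branch of direction $k$ we obtain
$$(d+1)\,C\,\Delta F=k\,\ell(g_{1,0})+(d+1-k)\,\ell(g_{1,d+1}).$$
If the branch is leaderless, both terms on the right have the sign of $\tau C$. Thus $\tau\Delta F>0$.

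So at most $|\mathcal L|$ requirements fail. By Step 2, the values at the homes violate at most $|\mathcal L|$ constraints. Hence $\nu(t)\le h(A)$.

*Step 5: upper bound.* By Step 2, choose $F:\mathcal M\to\mathbb R$ for which at most $\nu(t)$ requirements fail. For a constant $\kappa$, set $X_m=(F_m+\kappa)/\omega(m)$.

By Step 1 and the uniqueness of partial fractions, the functions $Y_l(m)$, for $m\in\mathcal M$ and $l\in[0,d+1]$, together with the functions $1/z_k=s/(s^2-k)$, for $k\in[1,d]$, are linearly independent. We may therefore prescribe
$$\ell(Y_l(m))=l\,X_m,\qquad\ell(1/z_k)=0.$$
Then (8) gives
$$\ell(G_{kl}(m))=X_m\quad(l\ne k),\qquad\ell(G_{kk}(m))=-\frac{R\,X_m}{m_k},$$
where $R=\sum_{l\ne k}m_l-k\ge d+1-k>0$. The number $R$ is constant along each line in direction $k$.

Substituting in (7), and using (5) and (6), we obtain
$$\begin{aligned}
\ell(g_{1,l})&=C\,\Delta F&&(l\ne k),\\
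\ell(g_{i,l})&=-\kappa\,C\gamma_i/p(\gamma_i)+O(1)&&(i\ge2,\ l\ne k),\\
\ell(g_{i,k})&=\kappa\,CR/p(\gamma_i)+O(1)&&(i\ge2),
\end{aligned}$$
where the terms $O(1)$ do not depend on $\kappa$.

For large $\kappa$, the functional $\ell$ thus serves every node of depth three in each branch whose requirement holds. Adding a large multiple of $\ell_1+\ell_+$ serves the nodes of depths one, two and four, and changes nothing at depth three.

Select the root and all nodes of the branches whose requirements fail. By Lemma 3 this set is herding. Its cardinality is at most $1+O(d^{10})\,\nu(t)$. $\square$

**Theorem 11.** *For every fixed $\varepsilon\in(0,1/2)$, it is NP-hard to distinguish $h(A)\le n^\varepsilon$ from $h(A)\ge n^{1-\varepsilon}$ for undirected trees of depth four with all weights in $\{+1,-1\}$.*

*Proof.* Apply Proposition 10 to the systems of Lemma 12, with $\delta=\varepsilon/2$. For large $N$, we have $1+O(\log^{10}N)\,N^\delta\le n^\varepsilon$ and $N^{1-\delta}\ge n^{1-\varepsilon}$. $\square$

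## VI. Conclusions

For adjacency dynamics on signed undirected trees, minimum leader selection is solvable in polynomial time at depth two and is NP-hard at depth three, even with weights $\pm1$. Unless P = NP, the optimal approximation exponent is $1$ at depth three with integer weights, and at depth four with weights $\pm1$. The hard instances rely on eigenvalues shared by different subtrees. For nonresonant weights, the signs determine an optimal selection in linear time.

Since $A$ and $A-cI$ have the same controllable subspaces, all results persist under uniform self-damping. The exact exponent for depth three and weights $\pm1$, which lies between $1/7$ and $1$, remains open. Signed Laplacian dynamics are not covered by our arguments.

## Technical lemma

**Lemma 12.** *For every fixed $\delta\in(0,1/2)$, it is NP-hard to distinguish convexity systems with $N$ constraints such that $\nu(t)\le N^\delta$ for every placement from those such that $\nu(t)\ge N^{1-\delta}$ for every placement. This remains true when $N$ is required to exceed any fixed constant.*

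*Proof.* The symbols introduced in this proof are local to it.

We reduce from the NP-complete problem One-in-Three SAT without negated literals. Three Boolean values sum to $1$ modulo $3$ exactly when one of them equals $1$ and the others equal $0$. After padding with zeros, an instance therefore asks whether a vector $b\in\mathbb F_3^k$ is the sum of a subfamily of given vectors $v_1,\dots,v_k\in\mathbb F_3^k$. We may take $k$ larger than any fixed constant. We regard these vectors as polynomials of degree less than $k$.

*Step 1: a code.* This step follows [10]. Fix an integer $r\ge2/\delta$. Let $a$ be the least power of $3$ with $a\ge(kr)^2$, and put
$$q=a^r,\qquad H=a^{r-1},\qquad D=q^r,\qquad K=H^r=q^{r-1}.$$
Choose an irreducible $E\in\mathbb F_q[X]$ of degree $k$. For $f\in\mathbb F_q[X]$ of degree less than $k$, set $f_i=f^{H^i}\bmod E$ and
$$\Gamma_\xi(f)=(f_0(\xi),\dots,f_{r-1}(\xi))\in\mathbb F_q^r,\qquad\xi\in\mathbb F_q.$$
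Each $\Gamma_\xi$ is additive, because $H$ is a power of the characteristic.

Given $T\subseteq\mathbb F_q^r$, call $f$ *popular* if $\Gamma_\xi(f)\in T$ for at least $krH$ values of $\xi$. We claim that, if $|T|<K$, there are fewer than $K$ popular polynomials.

Indeed, some nonzero polynomial $R$ in $r$ variables, of degree less than $H$ in each, vanishes on $T$. For popular $f$, the polynomial $R(f_0,\dots,f_{r-1})$ has degree less than $krH$ and at least $krH$ roots, so it is zero. Hence $f$, as an element of the field $\mathbb F_q[X]/(E)$, is a root of
$$R(Y,Y^H,\dots,Y^{H^{r-1}}).$$
This is a nonzero polynomial of degree less than $K$, which proves the claim.

*Step 2: a monotone function.* Put $p=2r^2$. Call a tuple $(\xi_1,\dots,\xi_p)\in\mathbb F_q^p$ *good* for $T$ if there is a sequence
$$y_0=0,\qquad y_i\in\{y_{i-1},\,y_{i-1}+v_i\}\quad(i\in[1,k])$$
such that $\Gamma_{\xi_j}(y_i)\in T$ for all $i,j$, and $\Gamma_{\xi_j}(y_k)=\Gamma_{\xi_j}(b)$ for all $j$. Let $\Psi(T)=1$ if every tuple is good, and $\Psi(T)=0$ otherwise. We view $\Psi$ as a function of the $D$ membership bits of $T$.

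By additivity, the goodness of a tuple is a reachability question in a graph with $k+1$ layers. The vertices of each layer are the elements of $(\mathbb F_q^r)^p$, and a vertex may be used if its $p$ components lie in $T$. Evaluating reachability layer by layer gives a circuit for $\Psi$ made of binary AND gates, binary OR gates and constant-zero gates. It has $S\le q^c$ gates, where the integer $c$ depends only on $r$.

If the instance has a solution, let $T$ consist of all the values $\Gamma_\xi(y_i)$ along its partial sums. Then $\Psi(T)=1$ and $|T|\le q(k+1)\le q^2$.

Suppose that the instance has no solution and that $|T|<K$. Set $\rho=krH/q\le a^{-1/2}$. For a good tuple and its sequence, there are two cases.

- Some $y_i$ is not popular. The first such $y_i$ is either $0$ or a popular polynomial plus one of $v_1,\dots,v_k$. This leaves at most $Kk$ possibilities. Each confines all the $\xi_j$ to a set of fewer than $\rho q$ elements.
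- Every $y_i$ is popular. There are then fewer than $K$ possibilities for $y_k$. Each confines all the $\xi_j$ to the roots of the nonzero polynomial $y_k-b$, of which there are fewer than $k\le\rho q$.

The fraction of good tuples is therefore at most
$$K(k+1)\rho^p<q^ra^{-r^2}=1.$$
So, when there is no solution, $\Psi(T)=1$ implies $|T|\ge K$.

*Step 3: composition.* Put $e=c+2$. Place a copy of the circuit for $\Psi$ at each internal vertex of the complete $D$-ary tree of height $e$. Feed each copy with the outputs of its children. The $D^e$ leaves are the inputs of the resulting circuit.

Give each input the cost $1$, and each gate of a copy at height $i$ the cost $K^i$. Since $K=D/q$, the total cost lies between $D^e$ and $(1+S)D^e$.

To *force* a set $W$ of inputs and gates means to set them to $1$, set the other inputs to $0$, and evaluate the other gates normally.

If the instance has a solution, forcing at most $q^{2e}$ suitable inputs makes the output $1$.

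If it has none, every set $W$ that makes the output $1$ has cost at least $K^e$. This follows by induction on the height. If a copy at height $i$ has output $1$, then either one of its gates is forced, at cost $K^i$, or at least $K$ of its children have output $1$. In the latter case, $K$ disjoint subtrees each contribute a cost of at least $K^{i-1}$.

*Step 4: the convexity system.* Introduce variables $o_1\in I_1$ and $o_3\in I_3$, and a variable $g\in I_2$ for each input or gate $g$. Auxiliary variables $g_1\in I_1$ and $g_3\in I_3$ are introduced where needed.

Write $y\prec(x,z)$ for the constraint $(x,y,z,+1)$. It says that the point $(t_y,F_y)$ lies strictly below the chord joining $(t_x,F_x)$ and $(t_z,F_z)$. Write $y\succ(x,z)$ for the constraint $(x,y,z,-1)$, which puts the point strictly above the chord.

For each $g$, impose the following constraints, each repeated as many times as the cost of $g$:
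$$\begin{array}{ll}
\text{input or constant zero:}&g\prec(o_1,o_3);\\
g=f\vee f':&g\prec(g_1,g_3),\quad f\succ(g_1,o_3),\quad f'\succ(o_1,g_3);\\
g=f\wedge f':&g\prec(g_1,o_3),\quad f\succ(g_1,o_3),\quad f'\succ(g_1,o_3).
\end{array}$$
For the output gate $g^*$, add $K^e$ copies of $g^*\succ(o_1,o_3)$. The number of constraints satisfies
$$q^{re}\le N\le7SD^e\le q^{(r+1)e}.$$
Since $r$ and $e$ are constants, the construction takes polynomial time. Now fix any placement $t$.

Suppose that the instance has no solution, and that some assignment $F$ violates fewer than $K^e$ constraints. Subtracting an affine function of $t$ does not change second divided differences, so we may assume that $F_{o_1}=F_{o_3}=0$.

Let $W$ consist of those $g$ for which one of the displayed constraints fails. Its cost is less than $K^e$. The output constraint holds, so $F_{g^*}>0$. For $g\notin W$, the constraints give the following.

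- If $g$ is an input or a constant zero, then $F_g<0$.
- If $g=f\vee f'$ and $F_g>0$, then $F_f>0$ or $F_{f'}>0$.
- If $g=f\wedge f'$ and $F_g>0$, then $F_f>0$ and $F_{f'}>0$.

By induction, every $g$ with $F_g>0$ evaluates to $1$ when $W$ is forced. In particular the output is $1$, contrary to Step 3. Hence
$$\nu(t)\ge K^e=q^{(r-1)e}\ge N^{1-2/r}\ge N^{1-\delta}.$$

Suppose now that the instance has a solution, and choose at most $q^{2e}$ inputs whose forcing makes the output $1$. Set $F_{o_1}=F_{o_3}=0$, and set $F_g=1$ on the chosen inputs.

Treat the other inputs and the gates in topological order, defining the auxiliary variables of $g$ before $g$ itself. When a variable is reached, the displayed constraints of $g$ bound it strictly from above in terms of values already defined. Give it the least of these bounds minus $\eta$, where $\eta\ge0$.

All values depend continuously on $\eta$. For $\eta=0$ they are nonnegative, and $F_g>0$ exactly when $g$ evaluates to $1$. Thus $F_{g^*}>0$ for small $\eta>0$, and then only the constraints of the chosen inputs fail. Therefore
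$$\nu(t)\le q^{2e}\le N^{2/r}\le N^\delta.\qquad\square$$

## References

[1] M. Alekhnovich, S. Buss, S. Moran, and T. Pitassi. Minimum propositional proof length is NP-hard to linearly approximate. *J. Symbolic Logic*, 66(1):171–191, 2001.

[2] E. Amaldi and V. Kann. On the approximability of minimizing nonzero variables or unsatisfied relations in linear systems. *Theoret. Comput. Sci.*, 209:237–260, 1998.

[3] S. Arora, L. Babai, J. Stern, and Z. Sweedyk. The hardness of approximate optima in lattices, codes, and systems of linear equations. *J. Comput. System Sci.*, 54(2):317–331, 1997.

[4] L. Ballotta, G. Joseph, W. Abbas, S.M. Fosson, C.R. Murthy, M. Nagahara, A. Olshevsky, K. Poe, and R. Vidal. Sparsity in control problems: Recent trends and open challenges. arXiv:2610.09787, 2026.

[5] G. De Pasquale and M.E. Valcher. Algebraic and graph-theoretic conditions for the herdability of linear time-invariant systems. arXiv:2108.01579, 2021.

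[6] G. De Pasquale and M.E. Valcher. On the herdability of linear time-invariant systems with special topological structures. *Automatica*, 2023. arXiv:2204.08536.

[7] I. Dinur and S. Safra. On the hardness of approximating label-cover. *Inform. Process. Lett.*, 89(5):247–254, 2004.

[8] C.D. Godsil and B.D. McKay. A new graph product and its spectrum. *Bull. Austral. Math. Soc.*, 18:21–28, 1978.

[9] G.H. Golub. Some modified matrix eigenvalue problems. *SIAM Review*, 15(2):318–334, 1973.

[10] V. Guruswami, C. Umans, and S. Vadhan. Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes. *J. ACM*, 56(4), 2009.

[11] A. Jadbabaie, A. Olshevsky, G.J. Pappas, and V. Tzoumas. Minimal reachability is hard to approximate. arXiv:1710.10244, 2017.

[12] Karthik C.S. and I. Livni-Navon. On hardness of approximation of parameterized set cover and label cover: Threshold graphs from error correcting codes. arXiv:2009.02778, 2020.

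[13] B. Lin and X. Zheng. Near-logarithmic inapproximability of parameterized set cover. arXiv:2609.19623, 2026.

[14] S. Meng, B. She, H. Gao, and Z. Kan. Leader group selection for herdability of structurally balanced signed networks. *Proc. IEEE Conference on Decision and Control*, pages 5567–5572, 2020.

[15] A. Olshevsky. Minimal controllability problems. *IEEE Trans. Control of Network Systems*, 1(3):249–258, 2014.

[16] Pradeep M and T. Tripathy. Structural sign herdability of linear time-invariant systems: Theory and design for arbitrary network structures. arXiv:2511.07054, 2025.

[17] S.F. Ruf, M. Egerstedt, and J.S. Shamma. Herdable systems over signed, directed graphs. *Proc. American Control Conference*, pages 1807–1812, 2018.

[18] S.F. Ruf, M. Egerstedt, and J.S. Shamma. Herding positive, complex networks. arXiv:1804.04449, 2018.

[19] S.F. Ruf, M. Egerstedt, and J.S. Shamma. Herdability of linear systems based on sign patterns and graph structures. arXiv:1904.08778, 2019.

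[20] B. She, M. Cai, and Z. Kan. Characterizing herdability of signed networks via graph walks. *Proc. IEEE Conference on Decision and Control*, pages 5456–5461, 2019.

[21] B. She and Z. Kan. Characterizing controllable subspace and herdability of signed weighted networks via graph partition. *Automatica*, 115, 2020.

[22] V. Shoup. New algorithms for finding irreducible polynomials over finite fields. *Math. Comp.*, 54:435–447, 1990.

[23] C. Umans. Hardness of approximating $\Sigma_2^p$ minimization problems. *Proc. IEEE Symposium on Foundations of Computer Science*, pages 465–474, 1999.
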